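\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ot}{\widetilde{\Omega}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Real-time Bidding for Sequentially Booked Impression Contracts --\\
Pseudo-bids Without Concavity and Asymptotically Tight Competitive Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

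\begin{abstract}
We consider a bidder who must fill impression contracts before their deadlines, at least cost, in a fluid model of first and second price auctions with known, time-varying supply. Kinnear, Mazumdar and Marbach proved that this problem has a finite dual with no duality gap, and that the dual variables, or ``pseudo-bids'', determine the optimal bids. They assume that acquisition costs are convex and that all contracts are known at the outset. We remove both hypotheses. First, strong duality holds, with deterministic optimal bids, for arbitrary continuous supply curves providing adequate supply. Second, suppose that the contracts are revealed on $k$ dates and that the price elasticity of supply is everywhere at least $1/(p-1)$. We show that the best possible worst case ratio of the bidder's cost to the dual value is
\[
\Bigl((1+o(1))\sum_{m=0}^{k-1}p^{-m/p}\Bigr)^{p}\qquad\text{as }p\to\infty,\text{ uniformly in }k,
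\]
in either auction. With no bound on $k$ this is $((1+o(1))\,p/\ln p)^p$, whereas re-solving the problem after each booking can lose a factor $p^p$. The upper bound is attained by a deterministic policy, built from pseudo-bids, which does not know $k$. The lower bound applies to all randomized policies.
\end{abstract}

\section{Introduction}
Much of the advertising on websites and apps is sold one impression at a time through real-time bidding (RTB). Advertisers commonly delegate this activity to a demand side platform (DSP). The DSP promises a number of items, of specified types, by a specified date, and then tries to win them as cheaply as it can in first or second price auctions.

Kinnear, Mazumdar and Marbach \cite{KMM21} model this task as an optimization problem in continuous time. Their main result is a strong duality theorem in which one number per contract, its \emph{pseudo-bid}, determines the whole optimal bid path. The theorem rests on two hypotheses. The cost of acquiring supply must be convex, which for first price auctions they obtain from a concavity condition that estimated supply curves often violate. Also, every contract must be known at time zero. For contracts signed later they suggest solving the problem again \cite[Remark 2.1]{KMM21}, but give no guarantee.

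In this paper we ask what remains of the theorem without these hypotheses. Convexity turns out to be unnecessary. Advance knowledge of the contracts does matter: without it a gap opens between the achievable cost and the dual value. Our main result determines the size of this gap when supply may respond slowly to price, which is the regime in which the gap is large.

\paragraph{Related Work}
The static second price problem was studied in \cite{TMM20}. The convex analysis of \cite{KMM21} is developed further in \cite{Kin22,KMM24}, and conditions for a zero duality gap in a budgeted DSP model appear in \cite{LGWL18}. That a continuum of decisions can substitute for convexity is a classical principle \cite{AP65,LZ08}, and our first theorem is an instance of it.

For contracts that arrive over time, the closest results concern processor speed scaling. With one item type and the time-independent acquisition cost $s^p$, our problem is that of Yao, Demers and Shenker \cite{YDS95}, and re-solving is their Optimal Available algorithm. Its competitive ratio is exactly $p^p$, while other algorithms achieve $2^{O(p)}$ for large $p$ \cite{YDS95,BKP07}. With many types, overlapping targeting and time-varying supply, the best guarantee known to us is $p^p$. It follows, for power costs, from the greedy primal-dual algorithm of Gupta, Krishnaswamy and Pruhs \cite{GKP12} by treating each type and time slot as a machine; see also \cite{Ngu14}. Banerjee, Deo-Campo Vuong and Kleinberg \cite{BDK26a,BDK26b} show that such water-filling is minimax optimal for symmetric convex costs when allocations are irrevocable. A DSP, however, may revise any part of its plan that has not yet been carried out, and our policy exploits this. Measuring performance as a function of the number of batches follows Feng and Niazadeh \cite{FN22}, who study matching.

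Three further ideas are borrowed. The monotonicity of pseudo-bids is a lattice argument in the manner of Topkis \cite{Top78}. Passing work along a sequence of sub-schedulers is familiar from online machine minimization \cite{CMS18}. Nested random sets are the standard source of lower bounds in online assignment \cite{ANR95}.

\paragraph{Contributions}
Firstly, Theorem \ref{thm:duality} extends the duality theorem of \cite{KMM21} to all continuous supply curves providing adequate supply, and shows that pseudo-bids can be chosen never to fall as contracts are added. Secondly, and principally, Theorem \ref{thm:main} extends it from one booking date to $k$ dates, for supply of elasticity at least $1/(p-1)$. We find the $p$-th root of the optimal competitive ratio up to a factor $1+o(1)$ as $p\to\infty$, simultaneously for all $k$. For unbounded $k$ this improves $p^p$ by a factor $((1-o(1))\ln p)^p$, and shows that the $2^{O(p)}$ bounds for a single type do not extend to general time-varying markets. We do not claim an improvement on $p^p$ for moderate $p$.

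\paragraph{Outline}
Section \ref{sec:problem} sets up the model and states the two theorems. Section \ref{sec:methods} constructs the policy, bounds its cost, and gives the matching lower bound. Section \ref{sec:conclusion} concludes, and all proofs are collected in the appendix.

\section{The Bidding Problem with General Supply Curves}
\label{sec:problem}
There are $M$ item types and a horizon $T$. Let $\Omega\subseteq[M]\times[0,T)$ be the measurable set of pairs $\omega=(j,t)$ such that type $j$ is on sale at time $t$. Integrals over $\Omega$ sum over $j$ and integrate over $t$. Contract $i\in[N]$ asks for $C_i>0$ items with types in $\A_i$ during a window $[S_i,T_i)$. Its \emph{region}
\[
\Omega_i=\Omega\cap\bigl(\A_i\times[S_i,T_i)\bigr)
\]
is assumed to have positive measure. For a set $J$ of contracts we write $\Omega_J=\bigcup_{i\in J}\Omega_i$ and $C(J)=\sum_{i\in J}C_i$. In \cite{KMM21}, all types are always on sale and $S_i=0$.

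\subsection{Supply Curves and Acquisition Costs}
A bid $x\ge0$ at $\omega$ wins items at rate $W_\omega(x)$ and spends at rate
\[
f_\omega(x)=xW_\omega(x)\quad\text{(first price)},\qquad
f_\omega(x)=xW_\omega(x)-\int_0^xW_\omega(y)\dd y\quad\text{(second price)}.
\]
The auction format may depend on the type. As in \cite{KMM21}, these rates are treated as deterministic. An \emph{action} is a bid or an abstention, the latter having $W=f=0$. A \emph{market} consists of $\Omega$, the curves and the formats. The following assumption is in force throughout.

\begin{assumption}[Supply Curves]
Each $W_\omega:[0,\infty)\to[0,\infty)$ is continuous and non-decreasing, and $\omega\mapsto W_\omega(x)$ is integrable for every $x$.
\end{assumption}

The negative nominal bids allowed in \cite{KMM21} are equivalent to mixing a zero bid with abstention, so we omit them. For $\mu\in\R$ and $s\ge0$ define
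\[
\Lambda^*_\omega(\mu)=\max_{\text{actions }x}\bigl[\mu W_\omega(x)-f_\omega(x)\bigr],\qquad
\Lambda_\omega(s)=\sup_{\mu}\bigl[\mu s-\Lambda^*_\omega(\mu)\bigr].
\]
Then $\Lambda_\omega^*(\mu)=0$ for $\mu\le0$, and for $\mu\ge0$
\begin{equation}
\label{eq:conj}
\Lambda^*_\omega(\mu)=\mu\max_{0\le y\le1}(1-y)W_\omega(y\mu)\ \ \text{(first price)},\qquad
\Lambda^*_\omega(\mu)=\mu\int_0^1W_\omega(y\mu)\dd y\ \ \text{(second price)}.
\end{equation}
The functions $\Lambda_\omega$ and $\Lambda^*_\omega$ are convex conjugates. Both are non-decreasing and vanish at zero. The \emph{acquisition cost} $\Lambda_\omega$ is the closed convex envelope of the function $f\circ W^{-1}$ used in \cite{KMM21}.

\begin{lemma}[Two Actions Suffice]
\label{lem:two}
Write $\partial\Lambda^*_\omega(\mu)=[\sigma^-_\omega(\mu),\sigma^+_\omega(\mu)]$. Each endpoint is the supply rate of an action maximizing $\mu W_\omega-f_\omega$, and these actions can be chosen measurably. Every $s\in\partial\Lambda^*_\omega(\mu)$ is obtained at cost exactly $\Lambda_\omega(s)$ by mixing the two. No mixture of actions obtains a supply rate $s$ for less than $\Lambda_\omega(s)$.
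\end{lemma}

\subsection{Problem Definition}
At $\omega\in\Omega_i$ the DSP bids $x_i(\omega)$ for contract $i$ on a fraction $\gamma_i(\omega)\ge0$ of the items. The problem of \cite{KMM21} is
\begin{equation}
\label{eq:TP}
\min_{x,\gamma}\ \sum_i\int_{\Omega_i}\gamma_if_\omega(x_i)\dd\omega
\quad\text{subject to}\quad
\int_{\Omega_i}\gamma_iW_\omega(x_i)\dd\omega\ge C_i,\quad\sum_i\gamma_i\le1.
\tag{$TP$}
\end{equation}
A \emph{plan} is a family of delivery rates $r_i\ge0$, with $r_i=0$ outside $\Omega_i$ and $\int r_i=C_i$. Its supply path is $s=\sum_ir_i$. The convex problem is
\begin{equation}
\label{eq:P}
\min_{\text{plans}}\ \int_\Omega\Lambda_\omega(s(\omega))\dd\omega.
\tag{$P$}
\end{equation}
With $\mu_\omega(\rho)=\max\{\rho_i:\omega\in\Omega_i\}$ and $\max\emptyset=0$, its dual is
\begin{equation}
\label{eq:D}
\max_{\rho\in\R^N_+}\ D(\rho),\qquad D(\rho)=\sum_i\rho_iC_i-\int_\Omega\Lambda^*_\omega(\mu_\omega(\rho))\dd\omega.
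\tag{$D$}
\end{equation}
A maximizer of \eqref{eq:D} is a vector of \emph{pseudo-bids}.

\subsection{Duality Without Concavity}
The next condition follows from the adequate supply assumption of \cite{KMM21} by summing its inequalities over $i\in J$.

\begin{assumption}[Adequate Supply]
\label{ass:supply}
There is a bid $x$ such that $C(J)<\int_{\Omega_J}W_\omega(x)\dd\omega$ for every nonempty set $J$ of contracts.
\end{assumption}

\begin{theorem}[Duality]
\label{thm:duality}
Under Assumption \ref{ass:supply}, Problems \eqref{eq:TP}, \eqref{eq:P} and \eqref{eq:D} have solutions and a common finite value $D^\star$. Let $\rho$ be any vector of pseudo-bids and let $\mu_\omega=\mu_\omega(\rho)$.
\begin{enumerate}[label=(\roman*)]
\item Problem \eqref{eq:TP} has a solution which takes a single deterministic action at each $\omega$, and this action maximizes $\mu_\omega W_\omega-f_\omega$.
\item A plan is optimal if and only if, for almost every $\omega$,
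\[
s(\omega)\in\partial\Lambda^*_\omega(\mu_\omega),\qquad r_i(\omega)>0\implies\rho_i=\mu_\omega.
\]
\item Suppose that contracts are added and that $\rho'$ is a vector of pseudo-bids for the larger problem. Extend $\rho$ by zeros. Then the coordinatewise maximum $\rho\vee\rho'$ is also a vector of pseudo-bids for the larger problem.
\end{enumerate}
\end{theorem}

\begin{remark}[Non-convex Estimates]
When an estimated acquisition cost is not convex, \cite[Appendix A]{KMM21} considers replacing it by either a convex majorant or a convex minorant. Theorem \ref{thm:duality} settles the choice: the greatest convex minorant gives the exact optimal cost.
\end{remark}

\subsection{Optimal Bidding with Sequential Bookings}
Suppose now that the contracts are revealed in $k$ \emph{batches}, at dates $\tau_1<\dots<\tau_k$, each contract no later than the start of its window. The market is known in advance, but the batches, their dates and their number are not. A \emph{policy} chooses the delivery rates at time $t$ using only the contracts revealed by time $t$, and must fulfill every contract. Its cost is $\int\Lambda_\omega(s(\omega))\dd\omega$, which we compare with the value $D^\star$ for the complete set of contracts.

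\begin{definition}[Elastic Markets]
Let $\eta>0$. A market is \emph{$\eta$-elastic} if no $W_\omega$ is identically zero and
\[
W_\omega(yx)\ge y^\eta W_\omega(x)\qquad(\omega\in\Omega,\ x\ge0,\ y\ge1).
\]
We always write $p=1+1/\eta$.
\end{definition}

For differentiable curves the inequality says that $xW'(x)\ge\eta W(x)$. It holds for $x^\eta h_\omega(x)$ with any continuous non-decreasing $h_\omega\ge0$, so it allows floor prices and multi-modal bid landscapes. It forces $W_\omega(0)=0$ and $W_\omega(x)\to\infty$, and so Assumption \ref{ass:supply} holds for every set of contracts.

\begin{lemma}[Elastic Acquisition Costs]
\label{lem:elastic}
In an $\eta$-elastic market, put $g_\omega(\mu)=\Lambda^*_\omega(\mu)/\mu$ for $\mu>0$, and let $y\ge1$.
\begin{enumerate}[label=(\alph*)]
\item $g_\omega(y\mu)\ge y^\eta g_\omega(\mu)$, and $\Lambda_\omega$ is finite on $[0,\infty)$ and $\mu$-Lipschitz on $[0,g_\omega(\mu)]$.
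\item $\Lambda_\omega(ys)\le y^p\Lambda_\omega(s)$, and $\mu s\le p\Lambda_\omega(s)$ whenever $s\in\partial\Lambda_\omega^*(\mu)$.
\item The functional $\|s\|=\bigl(\int\Lambda_\omega(s(\omega))\dd\omega\bigr)^{1/p}$ satisfies $\|s+s'\|\le\|s\|+\|s'\|$.
\end{enumerate}
\end{lemma}

Since $\Lambda_\omega$ is finite, every $s\ge0$ lies in some $\partial\Lambda^*_\omega(\mu)$. By Lemma \ref{lem:two}, the cost of a policy is therefore realized by randomizing between two actions at each $\omega$, and no way of bidding buys the same supply for less.

Our main result involves the sums
\[
G_k=\sum_{m=0}^{k-1}p^{-m/p}.
\]
We have $G_1=1$. As $p\to\infty$, $G_k\sim k$ if $k\ll p/\ln p$, and $G_k\sim p/\ln p$ if $k\gg p/\ln p$.

\begin{theorem}[Duality Gap with $k$ Booking Dates]
\label{thm:main}
There is a function $\epsilon(p)=O((\ln p)^{-1/2})$ such that the following hold for all sufficiently large $p$.
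\begin{enumerate}[label=(\alph*)]
\item In every $\eta$-elastic market there is a deterministic policy which, for every $k$ and every sequence of $k$ batches, fulfills all contracts at cost at most
\[
\bigl((1+\epsilon(p))\,G_k\bigr)^pD^\star.
\]
When $k=1$ its cost is exactly $D^\star$.
\item For every $k$ and either auction format there is an $\eta$-elastic market in which every policy, even a randomized one that knows $k$, has expected cost at least
\[
\bigl((1-\epsilon(p))\,G_k\bigr)^pD^\star
\]
on some sequence of at most $k$ batches with $D^\star>0$.
\end{enumerate}
\end{theorem}

Neither $\epsilon(p)$ nor the threshold on $p$ depends on $k$, $M$, $N$ or the curves. Letting $p\to\infty$ in (b) shows that, without some restriction on the curves, no finite ratio is possible even for $k=2$.

\section{Bidding Methods and Performance Bounds}
\label{sec:methods}
The policy sorts contracts into classes by their pseudo-bids. Each class has a stack of layers, and demand that does not fit in one layer moves up to the next. The policy also buys extra items ahead of schedule, always for the highest layer that can use them. This one stream of extra purchases protects all the layers of a class at once, so that little demand reaches the high layers.

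Fix an $\eta$-elastic market and parameters $\kappa\in(0,1)$ and $\beta>2$ such that $\theta=\kappa^{1-p}\ge p$. For $u\in\mathbb{Z}$ define the integrable function
\[
c_u(\omega)=\frac{\Lambda^*_\omega(\theta^{u+1})}{\theta^{u+1}-\theta^u}=\frac{\theta}{\theta-1}\,g_\omega(\theta^{u+1}).
\]
We have $\theta^\eta=1/\kappa$ and $(\theta/(\theta-1))^{p-1}\le e$. For $y\ge1$, Lemma \ref{lem:elastic}(a) thus gives $yc_u(\omega)\le g_\omega(ey^{p-1}\theta^{u+1})$, and
\begin{equation}
\label{eq:cu}
c_{u-1}\le\kappa c_u,\qquad\Lambda_\omega\text{ is }\bigl(ey^{p-1}\theta^{u+1}\bigr)\text{-Lipschitz on }[0,yc_u(\omega)].
\end{equation}

\subsection{Classifying Contracts by Pseudo-bids}
At date $\tau_m$ we solve \eqref{eq:D} for all contracts in batches $1,\dots,m$, with their original requirements and regions, including the parts that lie in the past. By Theorem \ref{thm:duality}(iii) the solutions $\rho^m$ can be chosen non-decreasing in $m$. Then $\mu^m_\omega=\mu_\omega(\rho^m)$ is non-decreasing in $m$ too. The pseudo-bid of a revealed contract is positive, by Theorem \ref{thm:duality}(ii), because $W_\omega(0)=0$ implies $\partial\Lambda_\omega^*(0)=\{0\}$.

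A contract $i$ of batch $m$ receives, once and for all, a \emph{class} and a \emph{trimmed region}:
\[
u_i=\lceil\log_\theta\rho_i^m\rceil,\qquad\Ot_i=\{\omega\in\Omega_i:\mu^m_\omega\le\theta^{u_i}\}.
\]
Write $\Ot_J=\bigcup_{i\in J}\Ot_i$, and let $\Ot_J(t)$ be the part of $\Ot_J$ at times $t$ and later.

\begin{proposition}[Trimming]
\label{prop:trim}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\Ot_i\cap\Ot_{i'}\ne\emptyset$ and $u_{i'}<u_i$, then $i'$ belongs to an earlier batch than $i$.
\item Every set $J$ of contracts of class $u$ satisfies $C(J)\le\int_{\Ot_J}c_u$.
\item The quantity $F=\sum_i\theta^{u_i}C_i$ is at most $p\theta D^\star$.
\end{enumerate}
\end{proposition}

\subsection{Computing and Implementing Layered Schedules}
Class $u$ has layers $(u,l)$, $l=1,2,\dots$. Let $n_u(\omega)$ be the largest $l$ such that layer $(u,l)$ has been offered a positive amount of some contract $i$ with $\omega\in\Ot_i$, or zero if there is none. At points in the trimmed regions of class $u$, define a floor and a capacity by
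\[
H_u(\omega)=\max_{v<u}n_v(\omega)c_v(\omega),\qquad
a_{ul}(\omega)=\text{length of }\bigl((l-1)c_u(\omega),\,lc_u(\omega)\bigr]\setminus[0,H_u(\omega)].
\]
Thus layer $(u,l)$ owns the $l$-th band of width $c_u$, less whatever lower classes have reserved. By Proposition \ref{prop:trim}(a), $H_u(\omega)$ already has its final value when $\omega$ first appears in a trimmed region of class $u$. The capacities are therefore known when they are needed, and never change.

Each layer holds a \emph{balance} $d_i\ge0$ for each contract $i$ of its class, namely the amount it has admitted but not yet delivered. Layer $(u,l)$ is \emph{feasible} at time $t$ if
\begin{equation}
\label{eq:hall}
\sum_{i\in J}d_i\le\int_{\Ot_J(t)}a_{ul}\qquad\text{for every set $J$ of its contracts}.
\end{equation}
This is equivalent to the existence of a schedule that delivers each $d_i$ on $\Ot_{\{i\}}(t)$, at total rate at most $a_{ul}$. To see this, divide the future into finitely many cells according to which trimmed regions contain a point, apply the max-flow min-cut theorem, and share each cell in fixed proportions.

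\begin{algorithm}[Layered Bidding]
\label{alg:main}
\leavevmode
\begin{enumerate}
\item \emph{Admission.} When a batch arrives, compute its classes and trimmed regions, and treat its contracts one at a time. Offer the amount $C_i$ to layer $(u_i,1)$. Each layer admits the largest part of the offer that preserves \eqref{eq:hall}, and any remainder is offered to the next layer of the class. Then compute a fresh schedule for every layer.
\item \emph{Regular purchases.} Between booking dates every layer follows its schedule. It stops deliveries to a contract when the corresponding balance reaches zero.
\item \emph{Extra purchases.} At each $\omega$ and for each class $u$, consider the pairs $(i,l)$ such that $\omega\in\Ot_i$ and $i$ has a positive balance in layer $(u,l)$. If there are any, take one with the largest $l$, breaking ties by $i$. Buy additional items at rate $\beta c_u(\omega)$ and deliver them against that balance.
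\end{enumerate}
\end{algorithm}

Admission terminates, because high layers are empty and $\int_{\Ot_i}a_{u_il}\to\int_{\Ot_i}c_{u_i}\ge C_i$ as $l\to\infty$. There are finitely many positive balances. Between consecutive times at which a batch arrives or a balance vanishes, all rates are fixed integrable functions, so steps 2 and 3 are well defined. A balance never exceeds the volume still scheduled for it. Hence every layer stays feasible, and every contract is fulfilled.

\subsection{Bounding the Cost}
A superscript $m$ will mean that only batches $1,\dots,m$ are counted. Let $Y^m_{ul}$ be the volume admitted by layer $(u,l)$, so that $X^m_{ul}=\sum_{l'\ge l}Y^m_{ul'}$ is the volume offered to it. Put
\[
L^m_{ul}=\int_{\{n_u^m\ge1\}}(c_u-a_{ul}),\qquad Z^m_{ul}=\int_{\{n^m_u\ge l\}}c_u.
\]
These measure the capacity the layer has lost to lower classes, and the capacity it has reserved.

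\begin{proposition}[Overflow]
\label{prop:overflow}
For all $u$ and all $l,m\ge1$,
\[
X^m_{u,l+1}\le\frac1\beta X^{m-1}_{ul}+L^m_{ul},\qquad Z^m_{u,l+1}\le X^m_{ul}+L^m_{ul}.
\]
\end{proposition}

Apart from the terms $L$, climbing one layer takes one batch and divides the volume by $\beta$. With $\beta$ close to $p$, this is the origin of the sum $G_k$.

\begin{proposition}[Cost of Layered Bidding]
\label{prop:cost}
Let $p>1$, and put
\[
\alpha=p+\frac{2}{1-\kappa},\qquad l_0=\frac{4}{1-\kappa},\qquad\lambda=(2/\beta)^{1/\alpha}.
\]
On any sequence of $k$ batches in an $\eta$-elastic market, the supply path of Algorithm \ref{alg:main} satisfies
\[
\|s\|\le\bigl(ep\theta^2D^\star\bigr)^{1/p}\Bigl[\Bigl(l_0+\sum_{m=0}^{k-1}\lambda^m\Bigr)^{\alpha/p}+\frac{\beta}{1-\kappa}\Bigr].
\]
\end{proposition}

The extra purchases are wasteful when $k$ is small. The policy of Theorem \ref{thm:main}(a) therefore serves each of the first $\lceil p/(\ln p)^{3/2}\rceil$ batches by that batch's own optimal plan, and runs Algorithm \ref{alg:main} on the remaining batches.

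\subsection{Limits on Performance}
In the following bound, each batch but the last may use a type that goes off sale before the next batch is revealed. The DSP has to divide this supply without knowing which contracts will need it.

\begin{proposition}[Lower Bound]
\label{prop:lower}
Let $p>1$, let $n\ge2$ and $k\ge1$ be integers, and put $G=\sum_{m=0}^{k-1}n^{-m/p}$. For either auction format there is a market, with all curves multiples of $x^\eta$, in which every randomized policy has expected cost at least
\[
\frac1k\Bigl(\frac{G}{1+G/n}\Bigr)^pD^\star
\]
on some sequence of $k$ batches with $D^\star>0$.
\end{proposition}

\section{Conclusions}
\label{sec:conclusion}
Pseudo-bids describe optimal bidding for all continuous supply curves providing adequate supply, whether or not the acquisition costs are convex. When contracts arrive on $k$ dates in an $\eta$-elastic market, they also lead to a policy whose competitive ratio is optimal up to a factor $e^{o(p)}$ as $p\to\infty$. The answer is the same for first and second price auctions.

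The exact ratio for fixed $p$ and $k\ge2$ remains open. Our lower bound uses many types whose availability changes over time, and it says nothing about time-independent markets. Finally, we have worked with average supply rates throughout, and have not addressed random fluctuations or errors in the estimated curves.

\appendix
\section{Proofs}

\subsection{Proofs of Main Results}

\begin{proof}[Proof of Theorem \ref{thm:duality}]
\emph{Weak duality.} A feasible point of \eqref{eq:TP} gives delivery rates $\gamma_iW_\omega(x_i)$, which can be scaled down to a plan. By Lemma \ref{lem:two} this plan costs no more, so the value of \eqref{eq:P} is at most that of \eqref{eq:TP}. For any plan and any $\rho\ge0$, with $\mu_\omega=\mu_\omega(\rho)$,
\begin{equation}
\label{eq:gap}
\int\Lambda_\omega(s)-D(\rho)=\int\bigl[\Lambda_\omega(s)+\Lambda^*_\omega(\mu_\omega)-\mu_\omega s\bigr]+\sum_i\int_{\Omega_i}(\mu_\omega-\rho_i)r_i,
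\end{equation}
and all the integrands on the right are non-negative.

\emph{The dual has a solution.} Since $0\le\Lambda^*_\omega(\mu)\le\mu W_\omega(\mu)$ for $\mu\ge0$, the function $D$ is finite and concave on $\R^N$, and hence continuous. Take $x$ from Assumption \ref{ass:supply}, let $\delta>0$ be the least slack in its inequalities, and put $J_\nu=\{i:\rho_i>\nu\}$. From $\Lambda^*_\omega(\mu)\ge\mu W_\omega(x)-f_\omega(x)$ we get, for $\rho\ge0$,
\[
D(\rho)\le\int f_\omega(x)+\int_0^{\max_i\rho_i}\Bigl[C(J_\nu)-\int_{\Omega_{J_\nu}}W_\omega(x)\Bigr]\dd\nu\le\int f_\omega(x)-\delta\max_i\rho_i.
\]
So $D$ attains its maximum on $\R^N_+$. Any maximizer $\rho$ also maximizes $D$ on $\R^N$, because raising negative coordinates to zero increases $D$.

\emph{Deterministic bids attaining $D(\rho)$.} For a nonempty set $J$ of contracts, let $Q_J$ be the set of points that lie in $\Omega_i$ exactly for $i\in J$. Put $\Phi_J(\mu)=\int_{Q_J}\Lambda^*_\omega(\mu)$ and $\mu_J=\max_{i\in J}\rho_i$. Then $D(\rho)=\sum_i\rho_iC_i-\sum_J\Phi_J(\mu_J)$, where each $\Phi_J$ is finite, convex and non-decreasing. By the sum, composition and maximum rules for subdifferentials \cite[Section D.4]{HL01}, optimality of $\rho$ gives
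\[
C_i=\sum_{J\ni i}y_J\gamma_{Ji}\qquad(i\in[N]),
\]
where $y_J\in\partial\Phi_J(\mu_J)$ and $\gamma_J$ is a probability vector supported on $\{i\in J:\rho_i=\mu_J\}$.

By dominated convergence, the endpoints of $\partial\Phi_J(\mu_J)$ are $\int_{Q_J}\sigma^\pm_\omega(\mu_J)$. On $Q_J$, use the action of Lemma \ref{lem:two} with supply $\sigma^+_\omega(\mu_J)$ before a time $t_J$, and the one with supply $\sigma^-_\omega(\mu_J)$ afterwards. The volume won is continuous in $t_J$, so we can make it equal to $y_J$. Divide the items in the proportions $\gamma_J$, and abstain outside all regions. Contract $i$ then receives exactly $C_i$ items. Every action used satisfies $f_\omega=\mu_\omega W_\omega-\Lambda^*_\omega(\mu_\omega)$, so the total cost is
\[
\sum_J\bigl[\mu_Jy_J-\Phi_J(\mu_J)\bigr]=\sum_i\rho_iC_i-\sum_J\Phi_J(\mu_J)=D(\rho).
\]
Together with weak duality, this proves attainment, equality of the three values, and (i). Part (ii) now follows from \eqref{eq:gap}.

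\emph{Monotonicity.} Let $D$ be the dual objective of the larger problem. On non-negative vectors vanishing at the new contracts it agrees with the old objective. We have $\mu_\omega(\rho\vee\rho')=\mu_\omega(\rho)\vee\mu_\omega(\rho')$ and $\mu_\omega(\rho\wedge\rho')\le\mu_\omega(\rho)\wedge\mu_\omega(\rho')$. Since $\Lambda^*_\omega$ is non-decreasing,
\[
D(\rho\vee\rho')+D(\rho\wedge\rho')\ge D(\rho)+D(\rho').
\]
The vector $\rho\wedge\rho'$ vanishes at the new contracts, so $D(\rho\wedge\rho')\le D(\rho)$. Hence $D(\rho\vee\rho')\ge D(\rho')$, which is (iii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:trim}]
Let $m(i)$ be the batch of contract $i$. Let $r^m$ be an optimal plan for the first $m$ batches, with supply path $s^m$. We ignore the null sets on which the conditions of Theorem \ref{thm:duality}(ii) fail.

(a) At a common point $\omega$,
\[
\mu^{m(i')}_\omega\le\theta^{u_{i'}}\le\theta^{u_i-1}<\rho_i^{m(i)}\le\mu_\omega^{m(i)}.
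\]
As $\mu^m_\omega$ is non-decreasing in $m$, we must have $m(i')<m(i)$.

(b) For $i$ of class $u$, let $b(i)\ge m(i)$ be the last index $m\le k$ with $\rho_i^m\le\theta^u$. Put $\tilde r_i=r_i^{b(i)}$, so that $\int\tilde r_i=C_i$. Suppose that $\tilde r_i(\omega)>0$. Then $\omega\in\Omega_i$ and
\[
\mu^{m(i)}_\omega\le\mu^{b(i)}_\omega=\rho_i^{b(i)}\le\theta^u,
\]
so $\omega\in\Ot_i$. If $b(i)<k$, we also have $\mu_\omega^{b(i)+1}\ge\rho_i^{b(i)+1}>\theta^u$. Thus $b(i)$ is the last index $b$ with $\mu_\omega^b\le\theta^u$, and this index depends only on $\omega$. It follows that the rates $\tilde r_i(\omega)$ of class $u$ sum to at most $s^b(\omega)$. Since $s^b(\omega)\in\partial\Lambda^*_\omega(\mu^b_\omega)$,
\[
\Lambda^*_\omega(\theta^{u+1})\ge s^b(\omega)(\theta^{u+1}-\mu^b_\omega)\ge s^b(\omega)(\theta^{u+1}-\theta^u),
\]
that is, $s^b(\omega)\le c_u(\omega)$. Integrating $\sum_{i\in J}\tilde r_i\le c_u$ over $\Ot_J$ proves (b).

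(c) We have $\theta^{u_i}\le\theta\rho_i^{m(i)}\le\theta\rho_i^k$. By Theorem \ref{thm:duality}(ii) and Lemma \ref{lem:elastic}(b),
\[
\sum_i\rho^k_iC_i=\int\mu^k_\omega s^k\le p\int\Lambda_\omega(s^k)=pD^\star.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:overflow}]
Fix $u$, $l$ and $m$. List in order the occasions $h=1,2,\dots$, during the first $m$ batches, on which layer $(u,l)$ refuses a positive part of an offer. Let $i_h$ be the contract and $t_h\le\tau_m$ the date.

The layer admits as much as it can. So immediately after occasion $h$, some set $J_h\ni i_h$ satisfies \eqref{eq:hall} with equality. We may assume that every member of $J_h$ other than $i_h$ then has a positive balance: deleting a contract with zero balance leaves the left side unchanged and cannot increase the right side. Put
\[
B_h=\Ot_{J_h}(t_h),\qquad J=\bigcup_hJ_h,\qquad B=\bigcup_hB_h.
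\]
For a set $J'$ of contracts, let $Y(J')$ be the total amount of them admitted by this layer.

\emph{Step 1: the admitted volume covers the capacity of $B$.} Write $J_{<h}$ and $B_{<h}$ for the unions over earlier occasions. The dates $t_h$ are non-decreasing, so $\Ot_{J_h\cap J_{<h}}(t_h)\subseteq B_h\cap B_{<h}$. Subtract \eqref{eq:hall} for $J_h\cap J_{<h}$ from the equality for $J_h$. With balances taken just after occasion $h$, this gives
\[
Y(J_h\setminus J_{<h})\ge\sum_{i\in J_h\setminus J_{<h}}d_i\ge\int_{B_h\setminus B_{<h}}a_{ul}.
\]
Summing over $h$ yields $\int_Ba_{ul}\le Y(J)$. Since $B\subseteq\{n_u^m\ge1\}$,
\begin{equation}
\label{eq:B}
\int_Bc_u\le Y(J)+L^m_{ul}.
\end{equation}
No part of a region precedes its booking date, so $\{n_u^m\ge l+1\}=\bigcup_h\Ot_{i_h}\subseteq B$. As $Y(J)\le X^m_{ul}$, the second inequality of the proposition follows.

\emph{Step 2: the rest of $\Ot_J$ received extra purchases.} Let $\omega=(j,t)\in\Ot_J\setminus B$, say $\omega\in\Ot_i$ with $i\in J_h$. Then $t<t_h$. Contract $i$ was booked by time $t$, so $i\ne i_h$, and its balance in layer $(u,l)$ is positive at $t_h$. That balance was therefore positive at $t$. Consequently the algorithm made an extra purchase at $\omega$, at rate $\beta c_u(\omega)$, for some layer $(u,l')$ with $l'\ge l$. All these purchases precede $\tau_m$, so they were delivered against volume admitted from the first $m-1$ batches. Hence
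\begin{equation}
\label{eq:E}
\beta\int_{\Ot_J\setminus B}c_u\le\sum_{l'\ge l}Y^{m-1}_{ul'}=X^{m-1}_{ul}.
\end{equation}

\emph{Step 3.} The volume refused by the layer is $X^m_{u,l+1}$, and all of it belongs to contracts in $J$. By Proposition \ref{prop:trim}(b), \eqref{eq:B} and \eqref{eq:E},
\[
Y(J)+X^m_{u,l+1}\le C(J)\le\int_{\Ot_J}c_u\le Y(J)+L^m_{ul}+\frac1\beta X^{m-1}_{ul}.
\]
Cancelling $Y(J)$ gives the first inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cost}]
For real $y$, let $\Psi(y)=(y-l_0)_+^\alpha$ and $\psi(y)=\Psi(y)-\Psi(y-1)$. Both functions are non-decreasing and vanish for $y\le1$, and $\Psi'(y-1)\le\psi(y)\le\Psi'(y)$. Define
\[
\cX_m=\sum_{u,l}\theta^u\psi(l)X^m_{ul}=\sum_{u,l}\theta^u\Psi(l)Y^m_{ul},\qquad
\cL_m=\sum_{u,l}\theta^u\psi(l+1)L^m_{ul}.
\]

\emph{Step 1: lost capacity.} We show that $\cL_m\le\cX_m/2$. For an integer $d\ge1$ we have $l_0(1-\kappa^d)\ge4$, and so $\kappa^dl+2-l_0\le\kappa^d(l-2-l_0)$. Therefore
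\begin{equation}
\label{eq:scale}
\psi(\kappa^dl+2)\le\Psi'(\kappa^dl+2)\le\kappa^{d(\alpha-1)}\Psi'(l-2)\le\kappa^{d(\alpha-1)}\psi(l-1).
\end{equation}
A point $\omega$ contributes to the losses of class $u$ only if $n_u^m\ge1$, $c_u>0$ and $H_u>0$ there. At such a point $H_u=n^m_vc_v$ for some $v<u$, and $c_v\le\kappa^{u-v}c_u$ by \eqref{eq:cu}. Split $(0,H_u]$ into intervals of length $c_v$ and use \eqref{eq:scale} to get
\begin{align*}
\sum_l\psi(l+1)(c_u-a_{ul})&=\int_0^{H_u}\psi\bigl(\lceil y/c_u\rceil+1\bigr)\dd y\\
&\le c_v\sum_{l=1}^{n^m_v}\psi(\kappa^{u-v}l+2)\le\kappa^{(u-v)(\alpha-1)}c_v\sum_{l=1}^{n_v^m}\psi(l-1).
\end{align*}
Bound the right side by its sum over all $v<u$, multiply by $\theta^u$, integrate, and sum over $u$. We have $\theta\kappa^{\alpha-1}=\kappa^{2/(1-\kappa)}\le e^{-2}$ and $\sum_{d\ge1}e^{-2d}<1/3$. Since $\psi(0)=0$, we obtain
\[
\cL_m\le\frac13\sum_{v}\sum_{l\ge1}\theta^v\psi(l)Z^m_{v,l+1}\le\frac13(\cX_m+\cL_m),
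\]
where the last step is the second inequality of Proposition \ref{prop:overflow}. The middle expression is finite, as only finitely many layers receive offers. So $\cL_m$ is finite and $\cL_m\le\cX_m/2$.

\emph{Step 2: a recursion over batches.} Multiply the first inequality of Proposition \ref{prop:overflow} by $\theta^u\psi(l+1)$ and sum. Since $\psi(1)=\Psi(1)=0$,
\[
\cX_m\le\frac1\beta\sum_{u,l}\theta^u\Psi(l+1)Y^{m-1}_{ul}+\cL_m.
\]
The weights $\theta^uY^{m-1}_{ul}$ sum to at most $F$, and $(l+1-l_0)_+\le(l-l_0)_++1$. Step 1 and Minkowski's inequality now give
\[
\cX_m^{1/\alpha}\le\lambda\bigl(\cX_{m-1}^{1/\alpha}+F^{1/\alpha}\bigr).
\]
As $\cX_0=0$ and $\lambda<1$, it follows that $\cX_k^{1/\alpha}\le F^{1/\alpha}\sum_{m=0}^{k-1}\lambda^m$. Using $l\le l_0+(l-l_0)_+$ and Minkowski's inequality again,
\begin{equation}
\label{eq:moment}
\sum_{u,l}\theta^ul^\alpha Y^k_{ul}\le F\Bigl(l_0+\sum_{m=0}^{k-1}\lambda^m\Bigr)^\alpha.
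\end{equation}

\emph{Step 3: from volume to cost.} Write $s=s^{\mathrm{reg}}+s^{\mathrm{ex}}$ for the regular and extra purchases, and let $s_{ul}\le a_{ul}$ be the regular rate of layer $(u,l)$. Fix $\omega$ and order the layers with $s_{ul}(\omega)>0$ lexicographically. Each of them has $l\le n_u^k(\omega)$. By the definition of $H_u$, the intervals $((l-1)c_u,lc_u]\setminus[0,H_u]$ that they own are disjoint and occur in this order. So the total regular rate of the layers up to and including $(u,l)$ is at most $lc_u$. Adding the layers one at a time and using \eqref{eq:cu},
\[
\Lambda_\omega(s^{\mathrm{reg}})\le\sum_{u,l}el^{p-1}\theta^{u+1}s_{ul}.
\]
Since $\int s_{ul}\le Y^k_{ul}$ and $l^{p-1}\le l^\alpha$, \eqref{eq:moment} yields
\[
\|s^{\mathrm{reg}}\|^p\le e\theta F\Bigl(l_0+\sum_{m=0}^{k-1}\lambda^m\Bigr)^\alpha.
\]
Similarly, the total extra rate of the classes up to and including $u$ is at most $\beta c_u/(1-\kappa)$. The extra volume of class $u$ is at most $\sum_{i:u_i=u}C_i$. Hence
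\[
\|s^{\mathrm{ex}}\|^p\le e\theta F\Bigl(\frac{\beta}{1-\kappa}\Bigr)^{p-1}\le e\theta F\Bigl(\frac{\beta}{1-\kappa}\Bigr)^{p}.
\]
Lemma \ref{lem:elastic}(c) and Proposition \ref{prop:trim}(c) complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
The curve $W(x)=bx^\eta$ has $\Lambda(s)=b^{1-p}s^p$ in a first price auction, and $1/p$ times this in a second price auction. So every positive multiple of $s^p$ is available in either format.

\emph{The instance.} Put $q_m=n^{k-m}$ and $z_m=q_m^{-1/p}$ for $m\in[k]$, so that $\sum_mz_m=G$. There are $q_1$ \emph{late} types. Each is on sale only during $[k-1,k)$, with $\Lambda(s)=s^p$. For every $m<k$ there is also an \emph{early} type, on sale only during $[m-1,m)$, with $\Lambda(s)=q_{m+1}^{1-p}s^p$.

Let $U_1$ be the set of late types. Choose $U_{m+1}$ uniformly among the subsets of $U_m$ of size $q_{m+1}$. Then $U_k$ has a single element $j^*$, and we set $U_{k+1}=\emptyset$. Batch $m$ is revealed at time $m-1$ and has one contract $(m,j)$ for each $j\in U_m$. This contract asks for $z_m$ items during $[m-1,k)$. It accepts the late type $j$ and, if $m<k$, the $m$-th early type.

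\emph{Cost in hindsight.} Serve $(m,j)$ at a constant rate, from the early type if $j\in U_{m+1}$ and from type $j$ otherwise. Each late type is used by just one contract. Batch $m$ then costs $q_mz_m^p=1$, so $0<D^\star\le k$ for every outcome.

\emph{Cost of a policy.} Let $K^p$ be the expected cost, over both the instance and the policy's own randomness. We may assume it is finite. Let $V_m$ be the volume bought of the $m$-th early type. Jensen's inequality gives $K^p\ge q_{m+1}^{1-p}(\E V_m)^p$, that is,
\[
\E V_m\le Kq_{m+1}z_{m+1}.
\]
Condition on $U_1,\dots,U_m$ and on the policy's randomness. This determines all deliveries before time $m$, while $j^*$ remains uniform on $U_m$. The expected volume that contract $(m,j^*)$ receives from the early type is therefore $\E V_m/q_m\le Kz_{m+1}/n$.

Everything else owed to the contracts $(1,j^*),\dots,(k,j^*)$ must be bought from type $j^*$ in one unit of time. The expectation of this volume is at least $G-KG/n$. By Jensen's inequality it is also at most $K$. Thus $K\ge G/(1+G/n)$. On some outcome of $(U_1,\dots,U_k)$ the policy's expected cost is at least $K^p\ge K^pD^\star/k$.
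\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
All implied constants below are absolute.

(a) Take $\kappa=1-1/\ln p$ and $\beta=p/(\ln p)^3$. For large $p$ we have $\beta>2$ and $\theta\ge e^{(p-1)/\ln p}\ge p$. Also $\theta^{1/p}\le1/\kappa$, $\alpha=p+2\ln p$ and $l_0=4\ln p$. We can write $\lambda=p^{-\xi/p}$, where $0<\xi<1$ and $1-\xi=O(\ln\ln p/\ln p)$. By concavity, $1-\lambda\ge\xi(1-p^{-1/p})$. So for every $h\ge1$,
\[
\sum_{m=0}^{h-1}\lambda^m=\frac{1-\lambda^h}{1-\lambda}\le\frac{G_h}{\xi}.
\]
Since $G_h\le1+p/\ln p$, we have $l_0+G_h/\xi\le p$ for large $p$. Raising this number to the power $\alpha/p$ multiplies it by at most $p^{2\ln p/p}$. By Proposition \ref{prop:cost}, Algorithm \ref{alg:main} run on $h$ batches therefore satisfies
\begin{equation}
\label{eq:asym}
\|s\|\le\Bigl(1+O\Bigl(\frac{\ln\ln p}{\ln p}\Bigr)\Bigr)\Bigl(G_h+4\ln p+\frac{p}{(\ln p)^2}\Bigr)(D^\star)^{1/p}.
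\end{equation}

Let $k_0=\lceil p/(\ln p)^{3/2}\rceil$. Serve each of the first $k_0$ batches by an optimal plan for that batch alone. Run Algorithm \ref{alg:main} on the later batches, regarded as a separate instance, and add the delivery rates. If $k=1$ the cost is $D^\star$, by Theorem \ref{thm:duality}.

Every subset of the contracts has optimal cost at most $D^\star$. If $k\le k_0$, Lemma \ref{lem:elastic}(c) gives $\|s\|\le k(D^\star)^{1/p}$, and $k\le p^{k_0/p}G_k$. If $k>k_0$, we add the bound \eqref{eq:asym} with $h=k-k_0$. Since $4\ln p+p/(\ln p)^2=O(k_0(\ln p)^{-1/2})$, this gives
\[
\|s\|\le\bigl(1+O((\ln p)^{-1/2})\bigr)(k_0+G_{k-k_0})(D^\star)^{1/p},
\]
while
\[
G_k=G_{k_0}+p^{-k_0/p}G_{k-k_0}\ge p^{-k_0/p}(k_0+G_{k-k_0}).
\]
In both cases the claim follows from $p^{k_0/p}=1+O((\ln p)^{-1/2})$.

(b) Apply Proposition \ref{prop:lower} with $n=\lfloor p\rfloor$ and $k'=\min\{k,n\}$ batches. As $n\le p$, we have $G\ge G_{k'}$. Moreover $G_{k'}\ge(1-p^{-n/p})G_k=(1-O(1/p))G_k$. Next, $G\le1+p/\ln n$, so $G/n=O(1/\ln p)$. Finally, $(k')^{1/p}\le p^{1/p}=1+O(\ln p/p)$. The $p$-th root of the ratio in Proposition \ref{prop:lower} is therefore at least $(1-O(1/\ln p))G_k$.
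\end{proof}

\subsection{Additional Proofs}

\begin{proof}[Proof of Lemma \ref{lem:two}]
In either auction, a bid above $\max\{\mu,0\}$ is never better than that value. Near a given $\mu$, the function $\Lambda^*_\omega$ is thus a maximum of the affine functions $\mu W_\omega(x)-f_\omega(x)$ over a compact set of actions, on which $W_\omega$ and $f_\omega$ are continuous. The subdifferential of such a maximum is the convex hull of the slopes $W_\omega(x)$ of the maximizers \cite[Section D.4.4]{HL01}. So both endpoints are attained.

By the measurable maximum theorem \cite[Theorem 18.19]{AB06}, the maximizers of a Carath\'eodory function over a measurable, nonempty compact-valued correspondence form a correspondence of the same kind, which has a measurable selection. Applying it to $\mu W_\omega-f_\omega$ and then to $\pm W_\omega$ gives measurable choices of the two actions.

A mixture of them with supply $s$ costs $\mu s-\Lambda^*_\omega(\mu)$, and this equals $\Lambda_\omega(s)$ because $s\in\partial\Lambda^*_\omega(\mu)$. Finally, any mixture with supply $s$ and cost $c$ satisfies $\nu s-c\le\Lambda_\omega^*(\nu)$ for every $\nu$, so $c\ge\Lambda_\omega(s)$.
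\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:elastic}]
We drop the index $\omega$.

(a) The inequality for $g$ is immediate from \eqref{eq:conj}. Take $s\in\partial\Lambda^*(\mu)$. Then $0=\Lambda^*(0)\ge\Lambda^*(\mu)-\mu s$, so $s\ge g(\mu)$. As $\mu\in\partial\Lambda(s)$, the function $\Lambda$ is finite on $[0,s]$ and all its slopes there lie in $[0,\mu]$. Since $W$ is not identically zero, $g(\mu)\to\infty$, and so $\Lambda$ is finite everywhere.

(b) By (a), $\Lambda^*(y^{p-1}\nu)\ge y^p\Lambda^*(\nu)$. Substituting $\mu=y^{p-1}\nu$ in the definition of $\Lambda$,
\[
\Lambda(ys)=\sup_\nu\bigl[y^p\nu s-\Lambda^*(y^{p-1}\nu)\bigr]\le y^p\Lambda(s).
\]
If $s\in\partial\Lambda^*(\mu)$, then $\mu(y-1)s\le\Lambda(ys)-\Lambda(s)\le(y^p-1)\Lambda(s)$. Divide by $y-1$ and let $y\downarrow1$.

(c) For $0<t<1$, convexity and (b) give
\[
\Lambda(s+s')\le t\Lambda(s/t)+(1-t)\Lambda\bigl(s'/(1-t)\bigr)\le t^{1-p}\Lambda(s)+(1-t)^{1-p}\Lambda(s').
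\]
Integrate, and note that the infimum over $t$ of $t^{1-p}\|s\|^p+(1-t)^{1-p}\|s'\|^p$ is $(\|s\|+\|s'\|)^p$.
\end{proof}

\end{document}
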